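\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage,enumerate}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp rates for the continuous time approximation\\ of Nash equilibria in matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ces\`aro means of the projected gradient flow of a zero-sum matrix game converge to a Nash equilibrium, and their distance to the set of equilibria is $O(1/t)$. We determine how quickly they approach their own limit. For $n\times n$ games, the worst case is $(\log t)/t$ when $n=3$, and
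$$
t^{-2/(n-1)+o(1)}
$$
when $n\ge 4$ and the payoffs are algebraic numbers. Both rates are attained by integer games on open sets of initial conditions. For $n\ge4$ and real payoffs, the convergence can be arbitrarily slow. When the size of the game may grow, approximating the limit within a certain fixed $\ell^1$ distance is NP-hard. The lower bounds concern games with more than one equilibrium, as they must.
\end{abstract}

\section{Introduction}
We begin with the definition of a matrix game. Write $\Delta_n$ for the probability vectors in $\R^n$. A real $n'\times n$ matrix $A$ determines the costs
$$
f_1(x,y)=x\cdot Ay\quad\text{and}\quad f_2(x,y)=-x\cdot Ay
$$
on $X=\Delta_{n'}\times\Delta_n$. In terms of the skew-symmetric map $B(x,y):=(Ay,-A^Tx)$, a point $z\in X$ is a {\it Nash equilibrium} exactly when $Bz\cdot v\ge0$ for all $v\in X$.

Awi, Hynd, and Mawi \cite{AHM} approximate equilibria by solving
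\begin{equation}\label{flow}
\begin{cases}
u(0)=u^0,\\
(\dot u(t)+Bu(t))\cdot(v-u(t))\ge0\quad\text{for a.e. $t\ge0$ and all $v\in X$}
\end{cases}
\end{equation}
for a path $u:[0,\infty)\to X$. As in their Proposition 3.3, the theory of monotone operators shows that the Ces\`aro mean has a limit,
$$
\bar u(t):=\frac1t\int_0^tu(s)\,ds\longrightarrow u^\infty,
$$
and that $u^\infty$ is an equilibrium. No rate is given there. Our aim is to find the best rate that can be added to this statement.

There is a natural guess. By \eqref{flow}, $\frac{d}{dt}\frac12|u-v|^2\le Bu\cdot v$, so that $B\bar u(t)\cdot v\ge-|u^0-v|^2/(2t)$ for each vertex $v$ of $X$. Hoffman's error bound for linear inequalities \cite{Hof} then gives the familiar estimate
\begin{equation}\label{setrate}
\dist\big(\bar u(t),\{\text{Nash equilibria}\}\big)\le C/t.
\end{equation}
In particular, $|\bar u(t)-u^\infty|\le C/t$ if the equilibrium is unique. The same rate holds for unconstrained skew-symmetric linear flows in finite dimensions, however many equilibria they have. We will see that it fails for matrix games, where the rate depends on the number of actions and on arithmetic properties of the payoffs.

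\subsection{Two concrete games}\label{examples}
In the opening example of \cite{AHM}, the solution touches the boundary of a square for a finite time and afterwards rotates freely. Compare this with the games
$$
A_3=\begin{pmatrix}1&-1&1.9\\-1&1&-0.1\\0&0&-2.1\end{pmatrix}
\quad\text{and}\quad
A_4=\begin{pmatrix}1&-1&0&1.9\\-1&1&0&-0.1\\1&1&-2&-0.1\\-1&-1&2&-2.1\end{pmatrix}.
$$
Each has a segment of equilibria, none of which uses the last column. Yet for an open set of initial conditions, the second player returns to that column infinitely often, and each return pushes the solution a little further along the segment. For these initial conditions, $|\bar u(t)-u^\infty|$ is of exact order
$$
\frac{\log t}{t}\quad\text{for $A_3$}\qquad\text{and}\qquad t^{-2/3}\quad\text{for $A_4$};
$$
see Remark \ref{exactorders}.

The following heuristic explains the exponents. Suppose the solution oscillates with $k$ independent frequencies, and that the last column is better than the others by $\delta$ when all $k$ phases are aligned. This column is then played when the phases are within $\delta^{1/2}$ of alignment, which is a fraction $\delta^{k/2}$ of the time, and it receives weight $\delta^{3/2}$. Playing it reduces $\delta$, so we expect
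$$
\dot\delta\approx-\delta^{(k+3)/2},\qquad\text{that is,}\qquad\delta\approx t^{-2/(k+1)}.
$$
An $n\times n$ game with a segment of equilibria has room for $k=n-2$ frequencies.

\subsection{The general results}
Our first theorem confirms this picture and shows that no game with algebraic payoffs has a worse exponent. Open sets are understood relative to $X$.

\begin{thm}\label{main1}
Consider $n\times n$ matrix games.
\begin{enumerate}[$(i)$]
\item Let $n=3$. For each real $A$, there is $C$ such that
$$
|\bar u(t)-u^\infty|\le C\,\frac{\log t}{t}\qquad(t\ge2,\ u^0\in X).
$$
For some integer matrix $A$ and all $u^0$ in a nonempty open set, the reverse inequality holds for large $t$ with another positive constant.

\item Let $n\ge4$. For each $A$ with algebraic entries and each $\varepsilon>0$, there is $C$ such that
$$
|\bar u(t)-u^\infty|\le C\,t^{-2/(n-1)+\varepsilon}\qquad(t\ge2,\ u^0\in X).
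$$
For some integer matrix $A$ and all $u^0$ in a nonempty open set,
$$
|\bar u(t)-u^\infty|=t^{-2/(n-1)+o(1)}\quad\text{as $t\to\infty$}.
$$
\end{enumerate}
\end{thm}

The upper bounds extend to all finite $N$-player games which satisfy the monotonicity condition of \cite{AHM}; see Corollary \ref{Nplayers}. The constant in $(ii)$ comes from Schmidt's theorem and is not effective. Some arithmetic hypothesis in $(ii)$ is necessary.

\begin{thm}\label{main2}
Suppose $\psi:[0,\infty)\to(0,\infty)$ decreases to $0$, and let $n\ge4$. There are a real $n\times n$ matrix $A$ and $u^0\in X$ such that
$$
|\bar u(t)-u^\infty|\ge\psi(t)
$$
for an unbounded set of times $t$. If $n\ge5$, this can be arranged for all large $t$.
\end{thm}

By Theorem \ref{main1}$(i)$, the size $4\times4$ cannot be reduced to $3\times3$. A different way of averaging does not help, either: for $n\ge4$, the lower bounds in both theorems hold with $\bar u(t)$ replaced by any point in the convex hull of $u([0,t])$. Unless $\mathrm P=\mathrm{NP}$, our last result rules out every other efficient way of locating $u^\infty$, although some equilibrium can always be found by linear programming.

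\begin{thm}\label{main3}
There is an absolute constant $\varepsilon_*>0$ for which the following problem is NP-hard. Given a rectangular integer matrix $A$, a rational $u^0\in X$, and a rational equilibrium $z$, distinguish between
$$
\|u^\infty-z\|_{\ell^1}\ge\varepsilon_*\qquad\text{and}\qquad u^\infty=z.
$$
The entries of $A$ may be assumed bounded by a polynomial in its dimensions.
\end{thm}

The upper bounds are proved in section \ref{upper}. The examples needed for Theorems \ref{main1} and \ref{main2} are constructed in section \ref{lower}, and Theorem \ref{main3} is proved in section \ref{hard}.

Let us indicate the closest earlier work. Convergence of the means is due to Baillon and Br\'ezis \cite{BB}, and Dafermos and Slemrod \cite{DS} showed that precompact orbits of contraction semigroups approach almost periodic ones. Neither result is quantitative. In infinite dimensions, ergodic averages may converge arbitrarily slowly \cite{Kre}, and nonlinear ones need not converge strongly; see \cite{BT} for a recent example. The rates we know of for averaged gradient methods in games concern the duality gap and so are of the type \eqref{setrate}. These include \cite{Nem} and the recent papers \cite{Nan1,Nan2} on alternating gradient steps; the loss of energy at the boundary, which we use below, is also central to \cite{Nan1}. Extragradient and optimistic methods converge geometrically to their limits in matrix games \cite{Tse,Wei}, while the duality gap of fictitious play can decay at arbitrarily slow polynomial rates \cite{ALW}. We are not aware of earlier rates or lower bounds for $|\bar u(t)-u^\infty|$ in matrix games with several equilibria.

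As for Theorem \ref{main3}, it is known to be PSPACE-hard to predict the equilibria chosen by homotopy methods in general bimatrix games \cite{GPS}, or the solution chosen by Dantzig's simplex method \cite{FS}. The replicator dynamics of general matrix games is Turing complete \cite{AFP}. These results do not cover the contraction \eqref{flow}. The idea of encoding an NP-hard problem in the supremum of a trigonometric sum is taken from \cite{BDJB}.

\section{Rate theorem}\label{upper}
In this section, we collect the results that we will quote and then prove the upper bounds. Constants $c,C>0$ may change from line to line. They never depend on $u^0$ in this section.

\subsection{Monotone flows and linear flows on tori}
Let $I=I_1\cup\dots\cup I_N$ be a partition of a finite set of actions among $N$ players. Let $X\subset\R^I$ be the corresponding product of simplices, with tangent space
$$
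H=\Big\{h\in\R^I:\sum_{i\in I_j}h_i=0\text{ for }j=1,\dots,N\Big\},
$$
and let $B$ be any skew-symmetric $I\times I$ matrix. Equilibria are defined as in the introduction. They are the constant solutions of \eqref{flow}.

\begin{theorem}[Br\'ezis \cite{Bre}, Baillon--Br\'ezis \cite{BB}]
For each $u^0\in X$, \eqref{flow} has a unique Lipschitz solution, and $|\dot u|\le|Bu^0|$ a.e. The distance between two solutions is nonincreasing, and $\bar u(t)$ converges to an equilibrium.
\end{theorem}

Using the normal cone of a simplex, we can write the inequality in \eqref{flow} as
\begin{equation}\label{mult}
\dot u_i=-(Bu)_i+\lambda_i+\nu_j,\qquad\lambda_i\ge0,\qquad\lambda_iu_i=0\qquad(i\in I_j)
\end{equation}
with bounded measurable multipliers $\lambda_i$ and $\nu_j$.

Next, let $\T^k=(\R/2\pi\Z)^k$ and $\|\theta\|=\max_j\dist(\theta_j,2\pi\Z)$. We say that $\omega\in\R^k$ has {\it type} $\tau\ge0$ if there is $c>0$ such that $|m\cdot\omega|\ge c|m|^{-\tau}$ for all $m\in\Z^k\setminus\{0\}$. When $k=1$, every $\omega\neq0$ has type $0$.

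\begin{theorem}[Filling time \cite{BGW,BBB}]
If $\omega$ has type $\tau$, there is $C$ such that $\{s\omega:0\le s\le C\rho^{-\tau}\}$ is $\rho$-dense in $\T^k$ for each $\rho\in(0,1]$.
\end{theorem}

\begin{theorem}[Schmidt \cite{Sch}]
Suppose $k\ge2$ and $\omega_1,\dots,\omega_k$ are real algebraic numbers which are linearly independent over $\Q$. For each $\varepsilon>0$, $\omega$ has type $k-1+\varepsilon$, and there is $c>0$ such that
$$
\max_{2\le j\le k}\dist(m\omega_j/\omega_1,\Z)\ge c|m|^{-1/(k-1)-\varepsilon}\qquad(m\in\Z\setminus\{0\}).
$$
\end{theorem}

\subsection{The frequencies of a game}
Consider the linear program of maximizing $v_1+\dots+v_N$ over $x\in X$ and $v\in\R^N$, subject to $s_i:=(Bx)_i-v_j\ge0$ for $i\in I_j$. As $x\cdot Bx=0$, the objective equals $-x\cdot s$, so the optimal $x$ are the equilibria. This program is its own dual. The strict complementarity theorem of Goldman and Tucker \cite{GT} thus provides two optimal solutions $(x,s)$ and $(x',s')$ with $x_i+s_i'>0$ for all $i$. Their midpoint is an equilibrium $z$ whose slacks $\mu_i$ satisfy
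$$
z_i\mu_i=0\quad\text{and}\quad z_i+\mu_i>0\qquad(i\in I).
$$
We fix any equilibrium with this property and set
$$
P=\{i:z_i>0\},\qquad Q=I\setminus P,\qquad W=\{h\in H:h_i=0\text{ for }i\in Q\}.
$$
Let $\Pi$ be the orthogonal projection onto $W$, and define the skew-symmetric operator
$$
S:=-\Pi B|_W.
$$
For $i\in Q\cap I_j$, put $\ell_i=e_i-|P\cap I_j|^{-1}\sum_{p\in P\cap I_j}e_p$. Then $\ell_i\in H\cap W^\perp$, and
\begin{equation}\label{decomp}
x-z=\Pi(x-z)+\sum_{i\in Q}x_i\ell_i\qquad(x\in X).
\end{equation}
Since $Bz$ is constant on each $P\cap I_j$, we have $\Pi Bz=0$ and $\ell_i\cdot Bz=\mu_i$.

\begin{thm}\label{rate}
Suppose $\omega\in\R^k$ has type $\tau$ and every eigenvalue of $S$ has the form $\ii\,m\cdot\omega$ with $m\in\Z^k$. Then for $t\ge2$ and $u^0\in X$,
$$
|\bar u(t)-u^\infty|\le
\begin{cases}
Ct^{-2/(\tau+2)},&\tau>0,\\
C(\log t)/t,&\tau=0.
\end{cases}
$$
If $\ker S=\{0\}$, then $|\bar u(t)-u^\infty|\le C/t$ with no assumption on the eigenvalues.
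\end{thm}

\subsection{Proof of Theorem \ref{rate}}
For a solution $u$, define
$$
w=\Pi(u-z),\qquad q=\sum_{i\in Q}u_i,\qquad a=q+\sum_{i\in P}\lambda_i,\qquad R(t)=\int_t^\infty a(s)\,ds.
$$
Applying $\Pi$ to \eqref{mult} and using \eqref{decomp} gives
\begin{equation}\label{weq}
|\dot w-Sw|\le Ca.
\end{equation}
Taking the dot product of \eqref{mult} with $u-z$ gives
\begin{equation}\label{energy}
\frac{d}{dt}\frac12|u-z|^2=-(u-z)\cdot Bz-z\cdot\lambda=-\sum_{i\in Q}\mu_iu_i-\sum_{i\in P}z_i\lambda_i\le-ca.
\end{equation}
In particular, $R(0)\le C$.

To measure how far a free rotation is from being a solution, we define for $h\in W$
$$
L_i(h)=\begin{cases}-h_i/z_i,&i\in P,\\-\ell_i\cdot Bh/\mu_i,&i\in Q,\end{cases}
\qquad\text{and}\qquad
\Gamma(h)=\max_{i\in I}\,\sup_{s\in\R}L_i(e^{sS}h).
$$

\begin{lem}\label{Rbound}
There is $C_0$ such that $R(t)\le C_0\big[(\Gamma(w(t))-1)^++q(t)\big]$ for all $t\ge0$.
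\end{lem}
\begin{proof}
We first check that $v(s)=z+e^{sS}h$ is a solution whenever $\Gamma(h)\le1$. The conditions for $i\in P$ say that $v\in X$, and those for $i\in Q$ say that $\ell_i\cdot Bv\ge0$. As $\dot v\in W$ and $\dot v+Bv\perp W$, \eqref{decomp} yields
$$
(\dot v+Bv)\cdot(x-v)=\sum_{i\in Q}x_i\,\ell_i\cdot Bv\ge0\qquad(x\in X).
$$

Now let $\delta=(\Gamma(w(t))-1)^+$ and $h=w(t)/(1+\delta)$. Then $\Gamma(h)\le1$ and $|u(t)-v(0)|\le C(\delta+q(t))$. By contraction, the same bound holds for $|u(t+s)-v(s)|$ when $s\ge0$. Since $|v(s)-z|$ is constant and $X$ is bounded,
$$
|u(t)-z|^2-|u(t+s)-z|^2\le C(\delta+q(t)).
$$
We conclude by integrating \eqref{energy} and sending $s\to\infty$.
\end{proof}

The next lemma is the main step. It requires no knowledge of the order in which the solution visits the faces of $X$.

\begin{lem}\label{drop}
Assume the eigenvalue hypothesis of Theorem \ref{rate}. There are $C_1,\eta>0$ such that if $r=R(t)>0$, then
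$$
R(t+C_1r^{-\tau/2})\le r-\eta r^2.
$$
\end{lem}
\begin{proof}
Recall that $r\le C$. Set $T=C_1r^{-\tau/2}$, where $C_1$ is large enough that $T\ge1$, and suppose
\begin{equation}\label{contra}
\int_t^{t+T}a\,ds<\eta r^2.
\end{equation}
The constants below do not depend on $\eta$. Since $q$ is nonnegative, bounded, and Lipschitz, $q(t)^2\le C\int_t^{t+1}q\,ds\le C\eta r^2$. If $\eta$ is small, Lemma \ref{Rbound} then implies
$$
\Gamma(w(t))\ge1+2c_1r,\qquad c_1:=1/(4C_0).
$$

By hypothesis, $L_i(e^{sS}w(t))=g_i(s\omega)$, where the $g_i$ are trigonometric polynomials on $\T^k$ whose second derivatives are bounded in terms of the game. Choose $i$ with $\max g_i\ge1+2c_1r$. The gradient of $g_i$ vanishes at a maximum point, so $g_i\ge1+c_1r$ on a ball of radius $c\sqrt r$. By the filling time theorem, $s\omega$ enters the concentric ball of half this radius at some time $0\le s\le Cr^{-\tau/2}$. Thus, once $C_1$ is fixed sufficiently large, there is an interval $J\subset[t,t+T]$ of length $c_2\sqrt r$ on which $L_i(e^{(s-t)S}w(t))\ge1+c_1r$. Moreover, \eqref{weq} and \eqref{contra} give $|w(s)-e^{(s-t)S}w(t)|\le C\eta r^2$ on $J$. For small $\eta$, we obtain
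\begin{equation}\label{violate}
L_i(w(s))\ge1+c_1r/2\qquad(s\in J).
\end{equation}

If $i\in P$, then \eqref{decomp} gives $u_i\le z_i+w_i=z_i(1-L_i(w))<0$ on $J$, which is impossible. So $i\in Q$. Set $\phi=\ell_i\cdot(u-z)$. As $0\le\ell_i\cdot\ell_{i'}\le2$ for $i'\in Q$, we have $0\le\phi\le2q\le2a$. By \eqref{mult}, \eqref{decomp}, and \eqref{violate},
$$
\dot\phi=\ell_i\cdot(\lambda-Bu)\ge\mu_i(L_i(w)-1)-Ca\ge cr-Ca\qquad\text{a.e. on }J.
$$
Integrating twice, we find
$$
2\int_Ja\,ds\ge\int_J\phi\,ds\ge\frac{cr}{2}|J|^2-C|J|\int_Ja\,ds.
$$
Hence $\int_Ja\,ds\ge cr^2$, which contradicts \eqref{contra} when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Split $w=w'+w''$ according to $W=\ker S\oplus\operatorname{ran}S$. By \eqref{weq}, $w'$ has a limit and $|w'(t)-w'(\infty)|\le CR(t)$. Also $|S\int_0^tw''ds|\le|w(t)-w(0)|+CR(0)$, so $\int_0^tw''ds$ is bounded. Finally, $\int_0^tq\,ds\le R(0)$. It follows from \eqref{decomp} that $u^\infty=z+w'(\infty)$ and
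\begin{equation}\label{mean}
|\bar u(t)-u^\infty|\le\frac Ct+\frac Ct\int_0^tR(s)\,ds,
\end{equation}
where the second term is absent if $\ker S=\{0\}$.

Let $0<r\le R(0)$. While $r/2\le R\le r$, Lemma \ref{drop} shows that $R$ decreases by at least $\eta r^2/4$ within time $Cr^{-\tau/2}$. So $R$ passes from $r$ to $r/2$ in time at most $Cr^{-1-\tau/2}$. Summing over dyadic values of $r$ gives $R(t)\le C(1+t)^{-2/(\tau+2)}$, which we insert in \eqref{mean}.
\end{proof}

\begin{cor}\label{Nplayers}
Suppose $f_1,\dots,f_N$ are $N$-linear and $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$ satisfies $(F(x)-F(y))\cdot(x-y)\ge0$ on the product of simplices $X$. Let $u$ solve \eqref{flow} with $F(u)$ in place of $Bu$, and set $k=\lfloor(\dim X-1)/2\rfloor$. The following hold for $t\ge2$.
\begin{enumerate}[$(i)$]
\item If $k\le1$, then $|\bar u(t)-u^\infty|\le C(\log t)/t$.
\item If $k\ge2$ and the $f_j$ have algebraic coefficients, then $|\bar u(t)-u^\infty|\le C_\varepsilon t^{-2/(k+1)+\varepsilon}$ for each $\varepsilon>0$.
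\end{enumerate}
\end{cor}
\begin{proof}
The flow depends only on $G=\Pi_HF$, where $\Pi_H$ is the orthogonal projection onto $H$. The derivative $DG:H\to H$ has trace zero, since $\nabla_{x_j}f_j$ does not depend on $x_j$. Its symmetric part is nonnegative on $X$ and therefore vanishes. In orthonormal coordinates on $H$, $\partial_\alpha\partial_\beta G_\gamma$ is then symmetric in $\alpha,\beta$ and antisymmetric in $\beta,\gamma$, so it is zero. Thus $G(x)=B_0\Pi_Hx+g$ on $X$, with $B_0$ skew-symmetric on $H$ and $g\in H$. The skew-symmetric matrix
$$
B=B_0\Pi_H+(g\one^T-\one g^T)/N
$$
satisfies $\Pi_HB=G$ on $X$, so it generates the same flow. Its entries are algebraic if the coefficients of the $f_j$ are.

By Theorem \ref{rate}, we may assume $\ker S\neq\{0\}$. Then $S$ has at most $k$ conjugate pairs of nonzero eigenvalues. Their imaginary parts generate a free abelian group of rank $k'\le k$. If $k'\le1$, Theorem \ref{rate} applies with $\tau=0$. Otherwise we are in case $(ii)$, and a basis $\omega$ of this group consists of algebraic numbers. By Schmidt's theorem, Theorem \ref{rate} applies with any $\tau>k'-1$.
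\end{proof}

An $n\times n$ matrix game has $\dim X=2n-2$ and $k=n-2$. So we have proved the upper bounds in Theorem \ref{main1}.

\section{Slowly converging flows}\label{lower}
We now turn to examples. All of them are obtained by appending one column to a game in which uniform play is an equilibrium.

\subsection{Games with an unused column}\label{unused}
Let $M$ be an $n'\times(n-1)$ matrix whose rows and columns sum to zero. Let $b\in\R^{n'}$ with $b\cdot\one=0$, let $\mu>0$, and set
\begin{equation}\label{game}
A=\big(\,M\ \big|\ b-\mu\one\,\big).
\end{equation}
Denote by $z$ the point at which the first player is uniform and the second is uniform on the first $n-1$ columns. This is an equilibrium at which the last column has slack $\mu$. For a solution $u=(x,y)$, write
$$
q=y_n,\qquad y'=(y_1,\dots,y_{n-1})-\frac{1-q}{n-1}\one,\qquad p=b\cdot x-\mu.
$$
As long as all coordinates of $u$ other than $q$ are positive, \eqref{mult} is equivalent to
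\begin{equation}\label{model}
\dot x=-My'-bq,\qquad\dot y'=M^Tx,\qquad\dot q=\left(1-\tfrac1n\right)(p+\lambda),
\end{equation}
where $q,\lambda\ge0$ and $\lambda q=0$. By \eqref{energy},
\begin{equation}\label{budget}
\mu\int_0^\infty q\,dt\le\frac12|u^0-z|^2.
\end{equation}

\begin{lem}\label{limsup}
If \eqref{model} holds for a.e.\ $t\ge0$, then $\limsup_{t\to\infty}p(t)\le0$.
\end{lem}
\begin{proof}
Otherwise, as $p$ is Lipschitz, $p\ge c>0$ on infinitely many disjoint intervals of a fixed length $l$. On each of these, $\dot q\ge c/2$, so the integral of $q$ is at least $cl^2/4$. This contradicts \eqref{budget}.
\end{proof}

For the rest of this section, $n'=n\ge3$ and $k=n-2$. Let $H_n=\{\xi\in\R^n:\xi\cdot\one=0\}$. Choose orthogonal bases $\xi_0,\dots,\xi_k$ of $H_n$ and $\eta_1,\dots,\eta_k$ of $H_{n-1}$, and put
$$
M=\sum_{j=1}^k\xi_j\eta_j^T,\qquad b=\sum_{j=0}^k\xi_j,\qquad b_j=|\xi_j|,\qquad\omega_j=|\xi_j||\eta_j|.
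$$
Here $b_j$ is the component of $b$ along $\xi_j$. Any positive numbers $\omega_1,\dots,\omega_k$ can be obtained in this way, and we will always take them linearly independent over $\Q$. In the coordinates
$$
\kappa=\frac{\xi_0\cdot x}{|\xi_0|},\qquad w_j=\frac{\xi_j\cdot x}{|\xi_j|}+\ii\,\frac{\eta_j\cdot y'}{|\eta_j|}\qquad(j=1,\dots,k),
$$
which are orthonormal coordinates for $\Pi(u-z)$, the system \eqref{model} gives
\begin{equation}\label{osc}
\dot w_j=\ii\omega_jw_j-b_jq,\qquad\dot\kappa=-b_0q,\qquad p=b_0\kappa+\sum_{j=1}^kb_j\operatorname{Re}w_j-\mu.
\end{equation}
These equations hold for all time if $|u^0-z|<1/(2n)$, because $|u-z|$ is nonincreasing. Define
$$
\delta=b_0\kappa+\sum_{j=1}^kb_j|w_j|-\mu\ \ge\ p.
$$
If such a $u^0$ has $q=0$ and $\delta\le0$, the solution is the {\it free rotation}: $q=0$, $\lambda=-p$, $\kappa$ is constant, and $w_j(t)=e^{\ii\omega_jt}w_j(0)$.

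Set $h=\mu/(b_1+\dots+b_k)$, and fix a rational $\mu>0$ so small that $h\sqrt k<1/(4n)$. Let $u^*$ be the point with
$$
q=0,\qquad\kappa=0,\qquad w=w^*:=(-h,h,\dots,h).
$$
It has $\delta=0$ and so rotates freely. We will consider initial conditions with $|u^0-u^*|\le\varepsilon_0$, where $\varepsilon_0\le h/2$ is small.

As before, let $R(t)=\int_t^\infty q\,ds$. By \eqref{osc}, $\kappa(t)=\kappa(\infty)+b_0R(t)$. Since $R$ is nonincreasing,
\begin{equation}\label{errorlower}
|\bar u(t)-u^\infty|\ge\frac{b_0}t\int_0^tR\,ds\qquad\text{and}\qquad\dist\big(u^\infty,\operatorname{conv}u([0,t])\big)\ge b_0R(t).
\end{equation}
Our task is therefore to bound $R$ from below. Also by \eqref{osc}, the limits $\alpha_j=\lim_{t\to\infty}e^{-\ii\omega_jt}w_j(t)$ exist and
\begin{equation}\label{asymp}
|w_j(t)-e^{\ii\omega_jt}\alpha_j|\le b_jR(t).
\end{equation}
Comparison with the solution starting at $u^*$ gives $|\alpha_j|\ge h/2$ and $|\kappa(t)|\le\varepsilon_0$, so that $R(0)\le2\varepsilon_0/b_0$. We define the limiting phases $\theta(t)\in\T^k$ by $\theta_j(t)=\omega_jt+\arg\alpha_j$.

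\begin{lem}\label{excursion}
There are $\varepsilon_0,C>0$ with the following property. If
\begin{equation}\label{data}
|u^0-u^*|\le\varepsilon_0,\qquad q(0)=0,\qquad\delta(0)>0,
\end{equation}
then $R(t)>0$ for all $t\ge0$. Moreover,
\begin{equation}\label{pointwise}
q(t)\le CR(t)^{3/2}\quad\text{and}\quad\|\theta(t)\|\le CR(t)^{1/2}\qquad\text{whenever }q(t)>0.
\end{equation}
\end{lem}
\begin{proof}
The constants in this proof are independent of $\varepsilon_0$. By \eqref{osc} and \eqref{asymp},
$$
\Big|p(t)-\delta(\infty)+\sum_{j=1}^kb_j|\alpha_j|(1-\cos\theta_j(t))\Big|\le|b|^2R(t).
$$
Kronecker's theorem and Lemma \ref{limsup} give $\delta(\infty)=\limsup p\le0$. Consequently,
\begin{equation}\label{pbound}
p(t)\le|b|^2R(t)-c\|\theta(t)\|^2.
\end{equation}

Let $(s,s')$ be a component of $\{q>0\}$ and $r=R(s)$. On this interval $q(t)=(1-\frac1n)\int_s^tp$, so $p(s)\ge0$ and $\|\theta(s)\|\le C\sqrt r$. For $s<t\le\min\{s',s+\pi/\omega_1\}$, we have $\omega_1(t-s)\le\|\theta(s)\|+\|\theta(t)\|$. Then \eqref{pbound} gives $p(t)\le Cr-c(t-s)^2$, and so
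$$
0\le q(t)\le Cr(t-s)-c(t-s)^3.
$$
As $r\le2\varepsilon_0/b_0$, this forces $s'-s\le C\sqrt r<\pi/\omega_1$ when $\varepsilon_0$ is small. It follows that $q\le Cr^{3/2}$, $\|\theta\|\le C\sqrt r$, and $R\ge r-Cr^2\ge r/2$ throughout $(s,s')$. This proves \eqref{pointwise}.

If $R(0)=0$, then $q\equiv0$ and $\delta$ is constant, contrary to $\delta(0)>0\ge\delta(\infty)$. So $R(0)>0$. Since $\dot R=-q\ge-CR$ by \eqref{pointwise}, $R$ remains positive.
\end{proof}

\subsection{Integer payoffs}
\begin{prop}\label{polylower}
Suppose there are $\tau\ge0$ and $c>0$ such that for all small $\rho>0$,
\begin{equation}\label{return}
\|s\omega\|\le\rho\quad\text{implies}\quad|s|\le\rho/\omega_1\ \text{ or }\ |s|\ge c\rho^{-\tau}.
\end{equation}
Then $\liminf_{t\to\infty}t^{2/(\tau+2)}R(t)>0$ for all $u^0$ in a nonempty open subset of $X$.
\end{prop}
\begin{proof}
First assume \eqref{data}. Applying \eqref{return} to differences of times, we see that $\{s:\|\theta(s)\|\le\rho\}$ meets any interval shorter than $c(2\rho)^{-\tau}$ in a set of diameter at most $2\rho/\omega_1$. Its intersection with $[0,t]$ therefore has measure at most $C\rho(1+t\rho^\tau)$.

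For large $t$, let $r=R(t)>0$ and choose $t_0<t$ with $R(t_0)=2r$. By \eqref{pointwise} and the measure bound with $\rho=C\sqrt r$,
$$
r=\int_{t_0}^tq\,ds\le Cr^{3/2}\cdot r^{1/2}(1+tr^{\tau/2}).
$$
Since $r\to0$ as $t\to\infty$, this gives $tr^{1+\tau/2}\ge c$, as claimed.

To obtain an open set, let $u^1$ be the point with $w=w^*$, $q=0$, and $\kappa=\varepsilon_1$, where $0<\varepsilon_1<\min\{\varepsilon_0,2b_1h/b_0\}$. At this point, $\delta=b_0\varepsilon_1>0$ and $p=\delta-2b_1h<0$. If $u^0$ is close to $u^1$, then by \eqref{model}, $q$ vanishes at some time $t_1\le Cq(0)$. The point $u(t_1)$ is still close to $u^1$ and so satisfies \eqref{data}. We apply the first part of the proof from time $t_1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main1}]
By Proposition \ref{squares}$(i)$ in the appendix, we may choose the $\xi_j$ and $\eta_j$ to be integer vectors. Then $A$ is rational and $\omega$ is algebraic. Clearing denominators in $A$ only rescales time.

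If $n=3$, then $k=1$ and \eqref{return} holds with $\tau=0$. So $R(t)\ge c/t$ for large $t$, and \eqref{errorlower} gives $|\bar u(t)-u^\infty|\ge c(\log t)/t$.

Let $n\ge4$, and suppose $\|s\omega\|\le\rho$. Then $|s\omega_1-2\pi m|\le\rho$ for some $m\in\Z$. If $m=0$, then $|s|\le\rho/\omega_1$. Otherwise, $|s|\ge c|m|$ and $\dist(m\omega_j/\omega_1,\Z)\le C\rho$ for each $j$. Schmidt's theorem thus gives \eqref{return} for every $0\le\tau<k-1$. The open set in Proposition \ref{polylower} does not depend on $\tau$, and $k+1=n-1$. By \eqref{errorlower}, $|\bar u(t)-u^\infty|\ge t^{-2/(n-1)-o(1)}$ on this set, which matches the upper bound.
\end{proof}

\begin{rem}\label{exactorders}
The games in subsection \ref{examples} have $\mu=1/10$. For $A_3$, take $\xi_0=(1,1,-2)$, $\xi_1=(1,-1,0)$, and $\eta_1=(1,-1)$. For $A_4$, take $\xi_0=(1,1,-1,-1)$, $\xi_1=(1,-1,0,0)$, $\xi_2=(0,0,1,-1)$, $\eta_1=(1,-1,0)$, and $\eta_2=(1,1,-2)$, so that $\omega=(2,2\sqrt3)$. Since $\dist(m\sqrt3,\Z)\ge c/|m|$ for $m\ne0$, both Theorem \ref{rate} and Proposition \ref{polylower} apply to $A_4$ with $\tau=1$.
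\end{rem}

\subsection{Real payoffs}
We will choose frequencies for which the limiting phases stay out of alignment for very long times. These phases are an output of the flow, so we first need to know that they can be prescribed.

\begin{lem}\label{prescribe}
There is $u^0$ satisfying \eqref{data} for which $\alpha=w^*$.
\end{lem}
\begin{proof}
Let $\varepsilon_1>0$ be small. For $\zeta\in\mathbb C^k$ with $|\zeta-w^*|\le\varepsilon_1$, consider the initial condition
$$
w=\zeta,\qquad q=0,\qquad\kappa=\frac1{b_0}\Big(\mu-\sum_{j=1}^kb_j|\zeta_j|\Big)+\varepsilon_1.
$$
It satisfies \eqref{data}. Denote the corresponding limit by $\alpha(\zeta)$; this is continuous in $\zeta$ by contraction. If we decrease $\kappa$ by $\varepsilon_1$, we get a point with $\delta=0$, which rotates freely. So contraction also gives $|\alpha(\zeta)-\zeta|\le\varepsilon_1$. Hence $\zeta\mapsto w^*+\zeta-\alpha(\zeta)$ maps the closed ball $|\zeta-w^*|\le\varepsilon_1$ into itself. By Brouwer's theorem it has a fixed point, at which $\alpha(\zeta)=w^*$.
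\end{proof}

The use of two Liouville numbers with interlaced denominators below is a known device for producing long hitting times; see \cite{GP}.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $N_1=2$ and $N_2=4$. For $l\ge2$, choose a power of two $N_{l+1}\ge N_l^2$ so large that
$$
T_{l-1}:=\frac{N_{l+1}}{2N_{l-1}}\quad\text{satisfies}\quad\psi(T_{l-1})\le N_l^{-3}.
$$
The times $T_l$ increase to infinity. Set
$$
\omega_1=1,\qquad\omega_2=\sum_{l\text{ even}}\frac1{N_l},\qquad\omega_3=\sum_{l\text{ odd}}\frac1{N_l}.
$$
These numbers are independent over $\Q$. Indeed, an integer relation reads $m_1+\sum_lc_l/N_l=0$, where $c_l$ alternates between $m_3$ and $m_2$. The numbers $N_l\sum_{l'>l}c_{l'}/N_{l'}$ are then integers which tend to zero. They eventually vanish, so $m_2=m_3=0$ and hence $m_1=0$. If $n=4$, we discard $\omega_3$. If $n>5$, we add any further positive frequencies which preserve independence.

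Take $u^0$ from Lemma \ref{prescribe}, so that $\theta_1(s)=s+\pi$ and $\theta_j(s)=\omega_js$ for $j\ge2$. Fix $l$, and let $j=2$ if $l$ is even and $j=3$ if $l$ is odd. Truncating the series for $\omega_j$ after the term $1/N_l$ gives an odd integer $0<m<N_l$ with $0<N_l\omega_j-m\le1/T_l$. For $0\le s\le T_l$, the number
$$
N_l\theta_j(s)-m\theta_1(s)=(N_l\omega_j-m)s-m\pi
$$
has distance at least $\pi-1>2$ from $2\pi\Z$. It follows that $\|\theta(s)\|\ge1/N_l$ on $[0,T_l]$.

Now let $l$ be large and $t\in[T_{l-1},T_l]$. Since $R(0)>0$, the set of times in $[0,t]$ at which $q>0$ is nonempty; let $s$ be its supremum. By \eqref{pointwise} and continuity,
$$
b_0R(t)=b_0R(s)\ge c\|\theta(s)\|^2\ge cN_l^{-2}\ge N_l^{-3}\ge\psi(t).
$$
This holds for all large $l$ when $n\ge5$, and for all large even $l$ when $n=4$. We conclude by \eqref{errorlower}.
\end{proof}

\section{Hardness of locating the limit}\label{hard}
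In this last section, we design games of the form \eqref{game} in which the last column gets played if a given graph has a large cut. Write $\operatorname{mc}(G)$ for the size of a maximum cut of a graph $G$. We will use the following consequence of the PCP theorem.

\begin{theorem}[\cite{ALMSS,PY}]
There is a rational $\gamma\in(0,\frac12]$ such that, given a loopless graph $G$ with $m$ edges and an integer $K$, it is NP-hard to distinguish $\operatorname{mc}(G)\ge K+\gamma m$ from $\operatorname{mc}(G)\le K$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main3}]
Since $m/2\le\operatorname{mc}(G)\le m$, we may assume $m/2\le K\le m$. We may also assume that $m$ is large and that the vertices are labeled by integers $1\le j\le2m$. Set
$$
s_j=2m+j,\qquad\omega_j=\sqrt{1+s_j^2},\qquad D_j=\begin{pmatrix}1&s_j\\s_j&-1\end{pmatrix}.
$$
The $\omega_j$ are independent over $\Q$ by Proposition \ref{squares}$(ii)$. As $D_j^2=\omega_j^2\,\mathrm{Id}$,
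$$
e_2\cdot e^{2\ii tD_j}e_1=\ii\,\frac{s_j}{\omega_j}\sin(2\omega_jt).
$$
Let $D$ be the symmetric block diagonal matrix with one $4\times4$ block $D_j\otimes\mathrm{Id}+\mathrm{Id}\otimes D_l$ for each edge $jl$. Its eigenvalues $\pm\omega_j\pm\omega_l$ are nonzero. Let $\alpha,\beta\in\R^{4m}$ have every block equal to $e_1\otimes e_1$ and $e_2\otimes e_2$, respectively. Then
$$
g(t):=\beta\cdot e^{2\ii tD}\alpha=-\sum_{\text{edges }jl}\frac{s_js_l}{\omega_j\omega_l}\sin(2\omega_jt)\sin(2\omega_lt).
$$
The maximum of $-\sum_{jl}\sigma_j\sigma_l$ over $\sigma_j\in[-1,1]$ is attained with all $\sigma_j=\pm1$, so it equals $2\operatorname{mc}(G)-m$. Also $0\le1-s_js_l/(\omega_j\omega_l)\le1/(4m^2)\le\gamma/2$. By Kronecker's theorem,
\begin{equation}\label{gstar}
g^*:=\sup_tg(t)=\limsup_{t\to\infty}g(t)\quad\text{satisfies}\quad|g^*-(2\operatorname{mc}(G)-m)|\le\gamma m/2.
\end{equation}

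Let $h=\gamma/(20m)$. Define the $10m\times(8m+1)$ matrix $A$ by \eqref{game}, with
$$
M=\begin{pmatrix}D&-D\\-D&D\\0&0\end{pmatrix},\qquad b=(\beta,-\beta,\one_m,-\one_m),\qquad\mu=2h(2K-m+\gamma m).
$$
After clearing denominators, which does not change $u^\infty$, the entries of $A$ are integers of size $O(m^2)$. Let $z=(x^*,y^*)$ be the equilibrium from subsection \ref{unused}, and take
$$
u^0=\big(x^*+h(\alpha,-\alpha,0,0),\ y^*\big).
$$
While \eqref{model} holds, we have $x=x^*+(\xi,-\xi,-Z\one_m,Z\one_m)$ and $y'=(\eta,-\eta)$, where $Z(t)=\int_0^tq\,ds$ and $w=\xi+\ii\eta$ solves
$$
\dot w=2\ii Dw-\beta q,\qquad w(0)=h\alpha.
$$
Each block of $w(t)-he^{2\ii tD}\alpha$ thus has norm at most $Z(t)$, and
\begin{equation}\label{plower}
p=2\beta\cdot\xi-2mZ-\mu\ge2hg-4mZ-\mu.
\end{equation}

We claim that \eqref{model} holds for all time. Since $|u^0-z|^2=2mh^2$ and $\mu\ge2h\gamma m$, contraction gives $q\le1/2$, and \eqref{budget} gives $Z\le h/(2\gamma)$. So while \eqref{model} holds, $Z$ and the entries of $\xi$ and $\eta$ are bounded in absolute value by $h+h/(2\gamma)\le1/(20m)$. The entries of $x^*$ equal $1/(10m)$, and $(1-q)/(8m)\ge1/(16m)$. Hence no coordinate other than $q$ can reach zero.

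If $\operatorname{mc}(G)\le K$, then $2hg^*<\mu$ by \eqref{gstar}. The solution is therefore given by $q\equiv0$ and $w=he^{2\ii tD}\alpha$. As $D$ is invertible, $u^\infty=z$.

If $\operatorname{mc}(G)\ge K+\gamma m$, then $2hg^*-\mu\ge h\gamma m$. Lemma \ref{limsup} and \eqref{plower} give $Z(\infty)\ge h\gamma/4$. From the last $2m$ coordinates of $x$, we obtain
$$
\|u^\infty-z\|_{\ell^1}\ge2mZ(\infty)\ge\gamma^2/40.
$$
The reduction takes polynomial time, so the theorem holds with $\varepsilon_*=\gamma^2/40$.
\end{proof}

\appendix
\section{Independent square roots}
Here we supply the two families of frequencies used above. We rely on the classical fact that the square roots of positive integers with distinct squarefree parts are linearly independent over $\Q$ \cite{Bes}.

\begin{prop}\label{squares}
\begin{enumerate}[$(i)$]
\item Let $n\ge3$ and $k=n-2$. There are orthogonal bases $\xi_0,\dots,\xi_k$ of $H_n$ and $\eta_1,\dots,\eta_k$ of $H_{n-1}$, consisting of integer vectors, for which the numbers $|\xi_j||\eta_j|$ $(j=1,\dots,k)$ are independent over $\Q$.
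\item For each positive integer $L$, the numbers $\sqrt{1+s^2}$ $(s=L+1,\dots,2L)$ are independent over $\Q$.
\end{enumerate}
\end{prop}
\begin{proof}
$(i)$ Fix any orthogonal integer basis $\eta_1,\dots,\eta_k$. Suppose $j\le k$ and $\xi_1,\dots,\xi_{j-1}$ have been chosen. Their orthogonal complement in $H_n$ has dimension at least two, so it contains nonzero orthogonal integer vectors $v,v'$. Like any nonconstant integer polynomial,
$$
f(s)=|v+sv'|^2=|v|^2+s^2|v'|^2
$$
has infinitely many primes among the divisors of its values. If a prime $p\nmid2|v|^2|v'|^2$ divides $f(s)$, then $p\nmid s$, and $f(s+p)-f(s)$ is divisible by $p$ but not by $p^2$. So $p$ divides one of $f(s)$ and $f(s+p)$ exactly once. Taking $p$ large, we obtain $\xi_j$ such that $p$ divides the squarefree part of $|\xi_j|^2|\eta_j|^2$ and none of the earlier products. Finally, choose an integer vector $\xi_0$ to complete the orthogonal basis.

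$(ii)$ For $L<s<s'\le2L$, the integer $(1+s^2)(1+s'^2)=(ss'+1)^2+(s'-s)^2$ lies strictly between $(ss'+1)^2$ and $(ss'+2)^2$. It is not a square, so $1+s^2$ and $1+s'^2$ have different squarefree parts.
\end{proof}

\end{document}
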